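\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem*{Theorem*}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\perm}{perm}

\title{The Range of Universality of Tensor Invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maxwell-type theorems single out the Gaussian ensemble, among tensors with independent entries, by the invariance of its law. We ask whether the values of the invariants of one large tensor already do so, and from which degree. For real symmetric tensors of order $p\geq 3$ and dimension $N\to\infty$ with i.i.d.\ standardized coordinates, we show that a single orthogonal orbit distinguishes any two entry laws, up to sign. This is false for vectors and matrices. For a symmetric subgaussian entry law whose first non-Gaussian moment has order $r$, we prove that, along the Ornstein--Uhlenbeck flow, the invariants of degree at most $n$ become universal at time $\frac1{2r}\log(1+\min(n,N^2)^{p-1}/N^p)+O(1)$, for every $n$. In particular, if such a law has the Gaussian fourth moment and receives a large enough fixed Gaussian component, universality holds up to degree $N^{p/(p-1)}$ and fails at a constant multiple of this degree. With no Gaussian component and no symmetry, four matching moments give universality up to degree $cN$ for subgaussian laws, and this order cannot be improved in general.
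\end{abstract}

\section{Introduction and main results}

\subsection{Characterization by the invariants}

Independence and rotational invariance are compatible only for Gaussian laws. This was found by Maxwell for vectors and by Rosenzweig and Porter for matrices, see \cite{mehta}. Bonnin \cite{bonnin} considers tensors of any order, for which the invariant polynomials are the linear combinations of {\em trace invariants}.

These theorems concern the law of the tensor in the basis where its entries are independent. The observables of a tensor model, however, are the invariants, and they forget this basis. For them the known results point the other way. By the universality theorems of Gurau \cite{gurau} and Bonnin \cite{bonninuniv}, the suitably normalized expectation of a fixed trace invariant has a large $N$ limit which depends only on the variance of the entries. Is the Gaussian ensemble still singled out when only the invariants are observed? If so, at which degree does universality stop?

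We show that it is singled out as soon as the order $p$ is at least three, and we locate the transition. Here is a special case of our main result, Theorem~\ref{thm:main}.

\begin{Theorem*}[main, special case]
Let $p\geq3$. Let $\xi$ be a symmetric, subgaussian, non-Gaussian variable with $\E\xi^2=1$ and $\E\xi^4=3$, and let $g$ be an independent standard Gaussian. Fix $\varepsilon>0$ small enough. Let $H$ and $G$ be the real symmetric tensors of order $p$ and dimension $N$ whose orthonormal coordinates are independent copies of $\varepsilon\xi+\sqrt{1-\varepsilon^2}\,g$ and of $g$ respectively. Then, for a constant $C$ independent of $N$,
\begin{itemize}\itemsep=0pt
\item[--] every invariant polynomial $P$ of degree at most $N^{p/(p-1)}$ satisfies
\[ |\E P(H)-\E P(G)|\leq CN^{-p/2}\sqrt{\Var P(G)}, \]
\item[--] some invariant polynomial of degree at most $CN^{p/(p-1)}$ is positive at $H$ and negative at $G$, with probability tending to one.
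\end{itemize}
\end{Theorem*}

For $p=3$, universality thus holds at the scale of the fluctuations up to degree $N^{3/2}$, and then fails completely.

\subsection{Wigner and Gaussian tensor ensembles}

Let $\mathcal S^{(p)}(N)$ be the space of real symmetric tensors of order $p$ and dimension $N$, with the Frobenius norm. Its dimension is $M=\binom{N+p-1}{p}$. The letters $a,b$ denote classes of $p$-tuples of indices modulo permutation. We write $\Gamma_a$ for the cardinality of the class $a$, and $c_i(a)$ for the multiplicity of the index $i$ in it. The {\em coordinates} of $H$ are
\[ x_a(H)=\sqrt{\Gamma_a}\,H_{i_1,\dots,i_p},\qquad (i_1,\dots,i_p)\in a. \]
They identify $\mathcal S^{(p)}(N)$ isometrically with $\R^M$. A matrix $U\in\mathrm O(N)$ acts by $H\mapsto U\cdot H=(U^\T)^{\otimes p}H$. In coordinates, this is the matrix $R(U)\in \mathrm O(M)$ given by
\begin{equation}\label{eq:R}
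R(U)_{ab}=\frac1{\sqrt{\Gamma_a\Gamma_b}}\sum_{(i_1,\dots,i_p)\in a}\ \sum_{(j_1,\dots,j_p)\in b}U_{j_1i_1}\cdots U_{j_pi_p}.
\end{equation}
When $a$ and $b$ have no repeated index, $R(U)_{ab}$ is the permanent of the submatrix of $U$ with rows $b$ and columns $a$. We write $\|\cdot\|$ for the operator norm of a matrix, and $\|\cdot\|_4^4$ for the sum of the fourth powers of the moduli of the entries of a vector or matrix.

{\bf Wigner tensors.} Let $\mu$ be a centered law of variance one and let $\xi\sim\mu$. The {\em Wigner tensor} $W=W^\mu$ has independent coordinates of law $\mu$. For $\mu=\mathcal N(0,1)$ we denote it by $G$. This is the centered Gaussian orthogonal tensor ensemble, $\mathrm{GOTE}(0,1/p)$ in the notation of \cite{bonnin}. We call $\mu$ {\em subgaussian} if $\E e^{x\xi}\leq e^{Kx^2/2}$ for some $K\geq1$ and all real $x$. If such a law is not Gaussian, $r=r(\mu)\geq3$ denotes the order of its first moment which differs from the Gaussian one.

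{\bf Ornstein--Uhlenbeck flow.} With $W$ and $G$ independent and $t\geq0$, let
\[ W_t=e^{-t}W+\sqrt{1-e^{-2t}}\,G. \]
This is again a Wigner tensor. For $p=2$ it is the flow which induces the Dyson Brownian motion.

\subsection{Trace invariants}

Take $n$ vertices with $p$ halfedges each, and a perfect matching $\sigma$ of the $np$ halfedges. This defines a multigraph, which may be disconnected. A {\em labeling} gives an index in $\{1,\dots,N\}$ to each halfedge. Let $\delta_\sigma\in(\R^N)^{\otimes np}$ be the indicator of the labelings which are constant on each edge of $\sigma$. The {\em trace invariant} of {\em rank} $n$ associated with $\sigma$ is
\[ \mathfrak m_\sigma(H)=\langle\delta_\sigma,H^{\otimes n}\rangle. \]
By the first fundamental theorem of invariant theory, the $\delta_\sigma$ span the $\mathrm O(N)$-invariant elements of $(\R^N)^{\otimes np}$, see \cite{weyl} or \cite[Appendix A]{kmw}. Hence the trace invariants of rank at most $n$ span the space $\mathcal P_n$ of invariant polynomials of degree at most $n$. We measure their universality by
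\[ \Delta_n(H)=\sup\bigl\{|\E P(H)-\E P(G)| : P\in\mathcal P_n,\ \E P(G)^2\leq1\bigr\}. \]
Since constants belong to $\mathcal P_n$, the constraint may be replaced by $\Var P(G)\leq1$. So $\Delta_n$ controls all products and linear combinations of trace invariants up to total rank $n$, at the scale of their fluctuations. In statistics, it is the low-degree advantage \cite{kmw,kwb} for testing a Haar rotation of $H$ against $G$.

\subsection{Universality and its breakdown}

For $n\geq1$, set
\[ t_n=\frac1{2r}\log\Bigl(1+\frac{\min(n,N^2)^{p-1}}{N^p}\Bigr). \]

\begin{Theorem}[main]\label{thm:main}
Let $p\geq1$ and let $\mu$ be subgaussian and not Gaussian. There is $C_0=C_0(p,\mu)$ such that the following holds for all $N\geq3$, $n\geq1$ and $t\geq0$.
\begin{itemize}\itemsep=0pt
\item[{\rm(i)}] If $\mu$ is symmetric and $t\geq t_n+C_0$, then
\[ \Delta_n(W_t)\leq C_0\,e^{-rt}N^{-p(r-4)/4}. \]
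\item[{\rm(ii)}] If $t\leq t_n-C_0$, then there is a nonnegative $P\in\mathcal P_n$ such that
\[ \E P(G)^2\leq1\qquad\text{and}\qquad \P\bigl(P(W_t)\geq e^{\min(n,N^2)}\bigr)\geq1-C_0/N. \]
\end{itemize}
\end{Theorem}

The special case stated above corresponds to $r\geq6$ and $\varepsilon=e^{-t}$ with $t\geq C_0+1$ fixed. There is no restriction on $n$, so the theorem also covers the complete family of invariants, that is, the orbit. Let $d_N(t)$ be the supremum of $|\P(W_t\in E)-\P(G\in E)|$ over the $\mathrm O(N)$-invariant Borel sets $E$.

\begin{Corollary}[cutoff]\label{cor:cutoff}
Let $p\geq3$ and let $\mu$ be symmetric, subgaussian and not Gaussian. There is a constant $C$ such that, as $N\to\infty$,
\[ d_N\Bigl(\frac{p-2}{2r}\log N-C\Bigr)\to1\qquad\text{and}\qquad d_N\Bigl(\frac{p-2}{2r}\log N+C\Bigr)\to0. \]
\end{Corollary}

The value of $t_n$ can be guessed as follows. An orthonormal frame of $s$ vectors has about $Ns$ parameters. If it is close to the true basis, it reveals about $s^p$ entries, each carrying an information of order $e^{-2rt}$. A search over the frames should succeed when $s^pe^{-2rt}\gg Ns$, and we implement it by a polynomial of degree $n\approx Ns$. The main point is that no invariant does better.

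{\bf Four moment theorem.} For ranks up to a multiple of $N$, neither the symmetry nor the Gaussian component is needed.

\begin{Theorem}\label{thm:four}
Let $p\geq1$ and let $\mu$ be subgaussian and not Gaussian, with $r\geq5$. There are $c,C>0$ such that $\Delta_n(W)\leq CN^{-p(r-4)/4}$ for all $n\leq cN$.
\end{Theorem}

In Section~\ref{sec:component} we give a symmetric law satisfying these assumptions for which $\Delta_{N+1}(W)\to\infty$. The order $N$ is therefore optimal in this class, and the Gaussian component cannot be removed from the main theorem.

{\bf Maxwell theorem for one orbit.} The failure of universality for the whole orbit needs only a finite variance. Let $\check\mu$ be the law of $-\xi$.

\begin{Theorem}\label{thm:orbit}
Let $p\geq3$, and let $\mu$ and $\nu$ be centered laws of variance one.
\begin{itemize}\itemsep=0pt
\item[{\rm(i)}] If $\nu\notin\{\mu,\check\mu\}$, there are $\mathrm O(N)$-invariant sets $E_N$ with $\P(W^\mu\in E_N)\to1$ and $\P(W^\nu\in E_N)\to0$.
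\item[{\rm(ii)}] Suppose that $\mu$ is not Gaussian. Let $U_N\in\mathrm O(N)$ be random, possibly depending on $W^\mu$, and suppose that the empirical law of the coordinates of $U_N\cdot W^\mu$ converges weakly to $\mu$ in probability. Then $N^{-1}\min_\Sigma\|U_N-\Sigma\|_\F^2\to0$ in probability, where $\Sigma$ runs over the signed permutation matrices.
\end{itemize}
\end{Theorem}

Taking $\nu$ Gaussian, the orbit of a Wigner tensor is asymptotically singular to that of $G$ unless its entries are Gaussian. By (ii), the orbit even remembers approximately the basis in which the entries were independent. For odd $p$ the sign in (i) cannot be recovered, since $-H$ lies in the orbit of $H$. The restriction $p\geq3$ is necessary, see Section~\ref{sec:component}.

{\bf Earlier work and method.} Kunisky, Moore and Wein \cite{kmw} study invariants of growing rank through an almost orthogonal basis of tensor cumulants, which is available up to rank of order $\sqrt N$. They apply it to spiked and Wishart-type tensors. De and Kunisky \cite{dk} find a gap between low-degree and total variation convergence for sums of rank-one tensors with added Gaussian noise. They suggest mixing times as another place to look for such gaps, and Theorem~\ref{thm:main} provides an example. For matrices, Chen and Li \cite{cl} prove that a vanishing advantage at degree $C\log N$ makes the whole spectrum close to that of the GOE in total variation, after any fixed time of the flow. Our results show that the corresponding statement for orbits is false when $p\geq3$, even with $\log N$ replaced by $N^{p/(p-1)}$. Theorem~\ref{thm:four} is named after the theorem of Tao and Vu for matrices \cite{tv}. Theorem~\ref{thm:orbit}(ii) is a one-sample counterpart of the identifiability theorem of independent component analysis \cite{comon}.

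To go beyond rank $N$, we do not expand over graphs. We write $\mu$ as a mixture of Gaussian laws with {\em complex} variances, in the sense of moments. This turns the problem into a bound for a random determinant, which holds for each fixed rotation. The only property of the Haar measure which is then needed is the concentration of $\|U\|_4^4$.

\section{Proof of the main theorem}

In Sections 2 and 3, $\mu$ is subgaussian and not Gaussian. The constants $c,C>0$ depend only on $p$ and $\mu$, and may change from line to line.

\subsection{Warm-up: Hermite expansion}

Let $h_k$ be the monic Hermite polynomials and let $\beta_k=\E h_k(\xi)$. Then $\beta_0=1$, $\beta_k=0$ for $1\leq k<r$, and $\beta_r\neq0$. The entire function
\[ f(w)=\E e^{w\xi-w^2/2}=\sum_{k\geq0}\beta_k\frac{w^k}{k!} \]
satisfies $|f(w)|\leq e^{K|w|^2/2}$. Cauchy's estimate on the circle $|w|^2=k/K$ gives
\begin{equation}\label{eq:beta}
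|\beta_k|\leq(eK)^{k/2}\sqrt{k!}.
\end{equation}
Passing from $W$ to $W_t$ replaces $f(w)$ by $f(e^{-t}w)$. For $X\in\R^M$, let $F_n(X)$ be the homogeneous part of degree $n$ of $\prod_af(X_a)$. Every variable which appears in a monomial of $F_n$ has exponent at least $r$. Such a monomial therefore involves at most $n/r$ variables.

Equip the polynomials on $\R^M$ with the Fischer product $(X^\alpha\mid X^{\alpha'})=\alpha!\,\mathbf 1_{\alpha=\alpha'}$, extended bilinearly to complex coefficients. The map $\mathcal BP(X)=\E P(X+G)$ sends $\prod_ah_{\alpha_a}(X_a)$ to $X^\alpha$. Hence
\[ \E P(G)^2=(\mathcal BP\mid\mathcal BP),\qquad \E P(W_t)-\E P(G)=\sum_{j\geq r}e^{-jt}(F_j\mid\mathcal BP). \]
Moreover $\mathcal B$ commutes with $\mathrm O(M)$. So it is a bijection of $\mathcal P_n$, and the Fischer product is $\mathrm O(M)$-invariant. The orthogonal projection on the invariant polynomials is $\Pi Q=\E_U\,Q\circ R(U)$, where $U$ is Haar distributed on $\mathrm O(N)$. We obtain
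\begin{equation}\label{eq:delta}
\Delta_n(W_t)^2=\sum_{j=r}^ne^{-2jt}\omega_j,\qquad \omega_j=(\Pi F_j\mid\Pi F_j)=\E_U\,(F_j\mid F_j\circ R(U)).
\end{equation}

\subsection{Proof of universality}

We use the following two estimates. The first does not involve the tensor structure, and is proved below. The second is proved in Section~\ref{sec:small}.

\begin{Proposition}\label{prop:overlap}
Let $\mu$ be symmetric. For every real $M\times M$ matrix $R$ with $\|R\|\leq1$ and every $n\geq1$,
\[ |(F_n\mid F_n\circ R)|\leq C^n\Bigl(1+\frac{\|R\|_4^4}{n}\Bigr)^{n/r}. \]
\end{Proposition}

\begin{Proposition}\label{prop:small}
Let $r\geq4$ and $\kappa=p(\frac14-\frac1r)$. For $1\leq n\leq N/p$, we have $\sqrt{\omega_n}\leq C^n(n/N)^{\kappa n}$.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $S=\|U\|_4^4$. H\"older's inequality in \eqref{eq:R} gives
\[ \|R(U)\|_4^4\leq(p!)^2S^p. \]
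We have $S\leq N$ and $\E S=3N/(N+2)$. The function $\sqrt S$ is the Frobenius norm of the matrix $(U_{ij}^2)$, so it is $2$-Lipschitz in $U$ for the Frobenius distance. It has the same law on both components of $\mathrm O(N)$. Concentration of measure on $\mathrm{SO}(N)$ \cite[Theorem 5.17]{meckes} gives $\P(\sqrt S\geq\sqrt3+x)\leq e^{-cNx^2}$ for $x\geq0$. Therefore
\[ (\E S^q)^{1/q}\leq C\bigl(1+\min(q/N,N)\bigr),\qquad q\geq1. \]
Take $q=pj/r$. Proposition~\ref{prop:overlap} and Minkowski's inequality yield, for $r\leq j\leq n$,
\begin{equation}\label{eq:omega}
\omega_j\leq C^j\,\E\Bigl(1+\frac{S^p}j\Bigr)^{j/r}\leq C^j\Bigl(1+\frac{\min(j/N,N)^p}{j}\Bigr)^{j/r}\leq\bigl(Ce^{2t_n}\bigr)^j.
\end{equation}
If $C_0$ is large, then $Ce^{-2(t-t_n)}\leq1/2$. The terms $j>N/p$ of \eqref{eq:delta} then sum to at most
\[ Ce^{-2r(t-t_n)}2^{-N/p}\leq Ce^{-2rt}(1+N^{p-2})2^{-N/p}\leq Ce^{-2rt}N^{-2\kappa r}. \]
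Since $\mu$ is symmetric, $r\geq4$. By Proposition~\ref{prop:small}, the other terms sum to at most
\[ \sum_{r\leq j\leq N/p}(Ce^{-t})^{2j}(j/N)^{2\kappa r}\leq Ce^{-2rt}N^{-2\kappa r}. \]
As $\kappa r=p(r-4)/4$, this is the claim.
\end{proof}

Proposition~\ref{prop:overlap} rests on the next lemma. The idea that an orthogonal matrix with small entries behaves like a Haar matrix appears in the high temperature expansion of Parisi and Potters \cite{pp}, and in the asymptotic freeness results of Anderson and Farrell \cite{af}. Here we need an exponential form of it, in which the dimension does not appear.

\begin{Lemma}\label{lem:det}
There is an absolute constant $\varepsilon\in(0,1/4]$ with the following property. Let $A$ be a real symmetric $d\times d$ matrix with zero diagonal and $\|A\|\leq1$. Let $g_1,\dots,g_d$ be independent standard Gaussians. Let $\vartheta\colon\R\to\mathbb C$ be of class $C^1$, with $\E\vartheta(g_1)=0$, $|\vartheta|\leq\varepsilon$ and $|\vartheta'|\leq\varepsilon$. Put $\theta_k=\vartheta(g_k)$ and $\Theta=\diag(\theta_k)$. Then
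\[ \E|\det(I-\Theta A)|^{-1/2}\leq2\exp\bigl(\|A\|_4^4\bigr). \]
\end{Lemma}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
{\em Complex variances.} Since $f$ is even, we can write $f(w)=\sum_jm_j(w^2/2)^j/j!$ with $m_j=2^jj!\beta_{2j}/(2j)!$. We have $m_0=1$ and $m_1=0$, and $|m_j|\leq(2eK)^j$ by \eqref{eq:beta}. Let $\rho=8eK$. The function
\[ 1+2\sum_{j\geq2}m_j\rho^{-j}\cos(j\varphi) \]
is a probability density with respect to $d\varphi/2\pi$ on $[0,2\pi]$, and it is at least $5/6$. If $\varphi$ has this density, then $\theta=\rho e^{{\rm i}\varphi}$ satisfies $\E\theta^j=m_j$ for all $j\geq0$. In other words,
\[ f(w)=\E e^{\theta w^2/2},\qquad \E\theta=0. \]
The increasing map which transports $\mathcal N(0,1)$ to the law of $\varphi$ has derivative at most $\frac65\sqrt{2\pi}<4$. So we may take $\theta=\vartheta(g)$ with $g$ standard Gaussian, $|\vartheta|=\rho$ and $|\vartheta'|\leq4\rho$.

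{\em Generating function.} Let $\Theta_1,\Theta_2$ be $M\times M$ diagonal matrices whose diagonal entries are $2M$ independent copies of $\theta$. Then $F_{2j}(X)=\E(X^\T\Theta_1X/2)^j/j!$, and $F_n=0$ for odd $n$. For complex symmetric matrices $S_1,S_2$, we have the identity of power series
\[ \sum_{j\geq0}\frac{z^{2j}}{j!^2}\bigl((X^\T S_1X/2)^j\bigm|(X^\T S_2X/2)^j\bigr)=\det(I-z^2S_1S_2)^{-1/2}. \]
Indeed, if $S_1$ is real and positive definite, both sides equal $\E\exp(z^2Y^\T S_2Y/2)$ with $Y\sim\mathcal N(0,S_1)$, and the coefficients of both sides are polynomials in $S_1$. Hence, for $|z|<1/\rho$,
\[ \sum_{n\geq0}z^n(F_n\mid F_n\circ R)=\E\det\bigl(I-z^2\Theta_1R^\T\Theta_2R\bigr)^{-1/2}. \]
This determinant equals $\det(I-\Theta A)$ for
\[ \Theta=\begin{pmatrix}z\Theta_1&0\\0&z\Theta_2\end{pmatrix},\qquad A=\begin{pmatrix}0&R^\T\\R&0\end{pmatrix}. \]
Lemma~\ref{lem:det} applies on the circle $|z|=\varepsilon/(4\rho)$. By Cauchy's estimate, every $R$ with $\|R\|\leq1$ satisfies
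\begin{equation}\label{eq:exp}
|(F_n\mid F_n\circ R)|\leq C^n\exp\bigl(2\|R\|_4^4\bigr).
\end{equation}

{\em Extrapolation.} We improve \eqref{eq:exp} by a random restriction followed by polynomial extrapolation, a device of Bourgain and Tzafriri \cite{bt}. Let $D$ be diagonal with independent Bernoulli entries of mean $\delta$, and put $q(\delta)=\E(F_n\mid F_n\circ(RD))$. Composing $F_n\circ R$ with $D$ and averaging multiplies each monomial in $k$ variables by $\delta^k$. Only the monomials of $F_n$ contribute to the product, so $q$ is a polynomial of degree at most $n/r$.

Each column of $R$ has $\ell^4$ norm at most one, and $e^{2x}-1\leq7x$ on $[0,1]$. Thus \eqref{eq:exp}, applied to $RD$, gives
\[ |q(\delta)|\leq C^n\exp\bigl(7\delta\|R\|_4^4\bigr),\qquad 0\leq\delta\leq1. \]
In particular $|q|\leq C^n$ on $[0,\delta_0]$, where $\delta_0=(1+\|R\|_4^4/n)^{-1}$. By the extremal property of Chebyshev polynomials, $|q(1)|\leq(4/\delta_0)^{n/r}\max_{[0,\delta_0]}|q|$. This is the result.
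\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
In this proof the constants are absolute, and $\nabla$ is the gradient in $g=(g_1,\dots,g_d)$. We use the Maurey--Pisier inequality \cite[Theorem 2.2]{pisier}: if $\phi$ is Lipschitz, $\Phi$ is convex and $g'$ is an independent copy of $g$, then $\E\Phi(\phi(g)-\E\phi)\leq\E\Phi(\frac\pi2\nabla\phi(g)\cdot g')$. It gives
\begin{equation}\label{eq:mp}
\E|\phi-\E\phi|^q\leq C\,\E|\nabla\phi|^q\quad(q=2,4),\qquad \E e^{\phi-\E\phi}\leq\E e^{2|\nabla\phi|^2},
\end{equation}
for complex and real $\phi$ respectively.

The matrix $\cG=A(I-\Theta A)^{-1}$ is complex symmetric and satisfies
\[ \|\cG\|\leq2,\qquad \cG=A+A\Theta\cG,\qquad \partial\cG_{ij}/\partial\theta_k=\cG_{ik}\cG_{kj}. \]
The symmetric matrix $B_{ij}=|\cG_{ij}|^2$ has row sums at most $4$, so $\|B\|\leq4$. Note that $\|B\|_\F^2=\|\cG\|_4^4$ and $|\nabla\cG_{ij}|^2\leq\varepsilon^2(B^2)_{ij}$. We first bound
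\[ u=\E\|\cG\|_4^4\qquad\text{and}\qquad v=\E\sum_k|\cG_{kk}|^2. \]

Let $\cG^{(k)}$ be the value of $\cG$ when $\theta_k$ is set to zero. The resolvent identity reads $\cG_{kj}=(1+\theta_k\cG_{kk})\cG^{(k)}_{kj}$. Since $\theta_k$ is centered and independent of $\cG^{(k)}$,
\begin{equation}\label{eq:cavity}
\E[\theta_k\cG_{kj}]=\E\bigl[\theta_k^2\cG_{kk}\cG^{(k)}_{kj}\bigr].
\end{equation}
The rows of $\cG^{(k)}$ have norm at most $2$, and therefore
\begin{equation}\label{eq:mean}
\|\E\cG-A\|_\F^2\leq\|\E[\Theta\cG]\|_\F^2\leq4\varepsilon^4v.
\end{equation}
The diagonal of $A$ vanishes, so \eqref{eq:mean} and \eqref{eq:mp} give
\[ v=\sum_k|\E\cG_{kk}|^2+\sum_k\E|\cG_{kk}-\E\cG_{kk}|^2\leq4\varepsilon^4v+C\varepsilon^2\,\E\Tr B^2. \]
Thus $v\leq C\varepsilon^2u$. Next, by \eqref{eq:mp} with $q=4$,
\[ \E\|\cG-\E\cG\|_4^4\leq C\varepsilon^4\,\E\|B^2\|_\F^2\leq C\varepsilon^4u. \]
The entries of $\E\cG-A$ have modulus at most $2\varepsilon\leq1$, so $\|\E\cG-A\|_4^4\leq4\varepsilon^4v$ by \eqref{eq:mean}. Altogether $u\leq27\|A\|_4^4+C\varepsilon^4u$. For $\varepsilon$ small, we conclude that
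\begin{equation}\label{eq:v}
v\leq C\varepsilon^2\|A\|_4^4.
\end{equation}

Now let $\ell(\theta)=-\log\det(I-\Theta A)=\sum_{j\geq1}\Tr\bigl((\Theta A)^j\bigr)/j$. We must bound $\E e^\phi$ for $\phi=\frac12\operatorname{Re}\ell$. We have $\partial\ell/\partial\theta_k=\cG_{kk}$ and $|\cG_{kk}^{(k)}|\leq2|\cG_{kk}|$. Applying \eqref{eq:cavity} and \eqref{eq:v} to $\tau\theta$ for $0<\tau\leq1$, we find
\[ |\E\ell|\leq\int_0^1\Bigl|\sum_k\E\bigl[\theta_k\,\cG_{kk}(\tau\theta)\bigr]\Bigr|\,d\tau\leq C\varepsilon^4\|A\|_4^4. \]
Finally let $Y=(\sum_k|\cG_{kk}|^2)^{1/2}$, so that $|\nabla\phi|\leq\varepsilon Y/2$. The Jacobian of $g\mapsto(\cG_{kk})_k$ is dominated entrywise by $\varepsilon B$, so $Y$ is $4\varepsilon$-Lipschitz. By \eqref{eq:mp} and Gaussian concentration, for $\varepsilon$ small,
\[ \E e^{\phi-\E\phi}\leq\E e^{\varepsilon^2Y^2/2}\leq e^{\varepsilon^2v}\,\E e^{\varepsilon^2(Y-\E Y)^2}\leq2e^{\varepsilon^2v}. \]
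Hence $\E e^\phi\leq2\exp(C\varepsilon^4\|A\|_4^4)$, and it remains to take $C\varepsilon^4\leq1$.
\end{proof}

\subsection{Proof of the breakdown}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
We may assume $n\leq N^2$. Since $t_n\geq C_0$, the ratio $n^{p-1}/N^p$ is as large as we wish. It is at most $N^{p-2}$, so $p\geq3$ and $N$ is large as well.

{\em The polynomial.} Put
\[ s=\lfloor n/N\rfloor,\qquad k=\lfloor n/(2r)\rfloor,\qquad m=\Bigl\lfloor\frac1k\binom sp\Bigr\rfloor\geq c\,\frac{n^{p-1}}{N^p}\geq ce^{2rt_n}. \]
Among the classes made of $p$ distinct indices of $\{1,\dots,s\}$, choose disjoint sets $J_1,\dots,J_k$ of cardinality $m$. Define
\[ Z_l(H)=\frac1{\sqrt m}\sum_{a\in J_l}h_r(x_a(H)),\qquad Q=\prod_{l=1}^k(1+Z_l^2). \]
The degree of $Q$ is $2rk\leq n$. The $Z_l(G)$ are independent, with fourth moments bounded uniformly in $m$. So $\E Q(G)^2\leq C_1^{2k}$ for a constant $C_1$. By Jensen's inequality and the invariance of $G$, the polynomial
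\[ P(H)=C_1^{-k}\,\E_U\,Q(U\cdot H) \]
satisfies $\E P(G)^2\leq1$. It is nonnegative and belongs to $\mathcal P_n$.

{\em Frames near the true basis.} For $\eta\in(0,1)$, let $\mathcal V$ be the set of $U\in\mathrm O(N)$ whose first $s$ columns satisfy $\max_{i\leq s}|u_i-e_i|\leq\eta$. The orthonormal $s$-frames lie in the unit ball of $\R^{Ns}$ for the norm $\max_i|u_i|$. They are thus covered by at most $(3/\eta)^{Ns}$ balls of radius $\eta$ centered at frames. These balls all have the same Haar measure, so $\mathcal V$ has measure at least $(\eta/3)^n$.

Fix $\eta=\eta(p,r)$ so small that $R_{aa}\geq(3/4)^{1/r}$ whenever $R=R(U)$, $U\in\mathcal V$ and $a\in\bigcup_lJ_l$. Then $\sum_bR_{ab}^r\geq R_{aa}^r-(1-R_{aa}^2)\geq1/2$.

Fix $U\in\mathcal V$. Let $x$ be the vector of coordinates of $W_t$, let $y=Rx$, and consider $Z_l=Z_l(U\cdot W_t)$ as a function of $x$. From $\E e^{wy_a-w^2/2}=\prod_bf(e^{-t}R_{ab}w)$ we get $\E h_r(y_a)=\beta_re^{-rt}\sum_bR_{ab}^r$. Hence
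\begin{equation}\label{eq:signal}
|\E Z_l|\geq2L,\qquad\text{where } L=\tfrac14|\beta_r|e^{-rt}\sqrt m\geq ce^{rC_0}.
\end{equation}

{\em Fluctuations.} For $1\leq j\leq r$, we have $\partial_b^jZ_l=m^{-1/2}\sum_{a\in J_l}R_{ab}^jh_r^{(j)}(y_a)$. The matrix $(R_{ab}^j)_{a,b}$ is a submatrix of $R^{\otimes j}$, so its norm is at most one. For every $u\in\R^k$, it follows that
\begin{equation}\label{eq:deriv}
\sum_b\Bigl(\sum_lu_l\,\partial_b^jZ_l\Bigr)^2\leq\sum_l\frac{u_l^2}m\sum_{a\in J_l}h_r^{(j)}(y_a)^2.
\end{equation}
All the $x_b$ and $y_a$ are subgaussian with constant $K$. Any polynomial $q$ in one variable of degree at most $r$ satisfies $\Var q(x_b)\leq C\sum_{j=1}^r\E q^{(j)}(x_b)^2$. Indeed, the vectors $(q^{(j)}(0))_{j\geq1}$ and $(\E q^{(j)}(x_b))_{j\geq1}$ are related by a unipotent triangular matrix with bounded entries. The Efron--Stein inequality \cite[Theorem 3.1]{blm} and \eqref{eq:deriv} therefore give $\Var Z_l\leq C_2$ for a constant $C_2$.

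Let $\psi(x)$ be the Euclidean norm of $(Z_l-\E Z_l)_l$, so that $\E\psi\leq\sqrt{C_2k}$. Choose a unit vector $u=u(x)$ with $\psi(x)=\sum_lu_l(Z_l-\E Z_l)$. Let $x^{(b)}$ be obtained from $x$ by replacing $x_b$ with an independent copy $x'_b$. By Taylor's formula,
\[ \bigl(\psi(x)-\psi(x^{(b)})\bigr)_+\leq\sum_{j=1}^r|x_b'-x_b|^j\,\Bigl|\sum_lu_l\,\partial_b^jZ_l(x)\Bigr|. \]
Using the Efron--Stein inequality and \eqref{eq:deriv} again,
\[ \Var\psi\leq\sum_b\E\bigl(\psi(x)-\psi(x^{(b)})\bigr)_+^2\leq C\,\E\max_b\bigl(1+|x_b|+|x_b'|+|y_b|\bigr)^{2r}\leq C(\log N)^r. \]
Since $k\geq cN^{p/(p-1)}$, Chebyshev's inequality gives $\P(\psi^2>4C_2k)\leq C/N$.

{\em Conclusion.} Take $C_0$ so large that $L^2\geq8C_2$. If $\psi^2\leq4C_2k$, then at least $k/2$ indices satisfy $|Z_l-\E Z_l|\leq L$, and $Q(U\cdot W_t)\geq L^k$ by \eqref{eq:signal}. By Fubini's theorem and Markov's inequality, with probability at least $1-C/N$ this holds on at least half of $\mathcal V$. In that case
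\[ P(W_t)\geq\tfrac12(\eta/3)^n(L/C_1)^k. \]
As $k\geq n/(4r)$, this exceeds $e^n$ when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
For $n\geq N^2$, the time $t_n$ does not depend on $n$ and equals $\frac{p-2}{2r}\log N+o(1)$. The first limit follows from Theorem~\ref{thm:main}(ii), with the invariant set $\{P\geq e^{N^2}\}$.

If $e^{2t}>eK$, then by \eqref{eq:beta} the series $\sum_ke^{-kt}\beta_kh_k/k!$ converges in $L^2(\mathcal N(0,1))$. Comparing Laplace transforms, its sum is the density of a coordinate of $W_t$ with respect to $\mathcal N(0,1)$. So $W_t$ has a square integrable density with respect to the law of $G$. Polynomials are dense in the Gaussian $L^2$ space. After averaging over $\mathrm O(N)$, every invariant indicator is thus an $L^2$ limit of invariant polynomials. Consequently
\begin{equation}\label{eq:tv}
d_N(t)\leq\sup_n\Delta_n(W_t),
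\end{equation}
and the second limit follows from Theorem~\ref{thm:main}(i).
\end{proof}

\subsection{On the assumptions}\label{sec:component}

{\bf The Gaussian component.} Fix a large $L$. For $\eta>0$ small enough, there is a symmetric three-point law $\mu'$ such that $\mu=\eta\,\mathcal N(0,L^2)+(1-\eta)\mu'$ has second moment $1$ and fourth moment $3$. This law is symmetric and subgaussian, with $r\geq6$. Let $n\in\{N,N+1\}$ be even, let $u$ be uniform on the unit sphere of $\R^N$, and put $P(H)=\E_u\langle H,u^{\otimes p}\rangle^n$. Then $P\in\mathcal P_n$ and $\E P(G)^2\leq(2n-1)!!\leq(2n)^n$. Conditioning on the entry $W_{1,\dots,1}$ and using Jensen's inequality,
\[ \E P(W)\geq\E u_1^{pn}\;\E\xi^n\geq\frac{(pn-1)!!}{(N+pn)^{pn/2}}\,\eta L^n(n-1)!!\geq\eta\,(c_pL)^n(2n)^{n/2}, \]
where $c_p>0$ depends only on $p$. If $c_pL>1$, we get $\Delta_{N+1}(W)\to\infty$.

{\bf Vectors and matrices.} If $p\leq2$, then $t_n\leq1$ for all $n$. Let $\mu$ be symmetric with $r\geq6$, and let $t$ be large and fixed. Theorem~\ref{thm:main}(i) and \eqref{eq:tv} give $d_N(t)\to0$, although the entries of $W_t$ are not Gaussian; for $p=2$, compare \cite{cl}. So Theorem~\ref{thm:orbit}(i) fails for these orders.

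{\bf Symmetry.} The symmetry of $\mu$ is what allows the mixture of centered Gaussians. We do not know whether \eqref{eq:omega} holds without it.

\section{Trace invariants of small rank}\label{sec:small}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Here $\kappa>0$. With $C$ as in Proposition~\ref{prop:small}, choose $c\leq1/p$ with $Cc^\kappa\leq1/2$. For $n\leq cN$, equation \eqref{eq:delta} gives
\[ \Delta_n(W)^2\leq\sum_{j\geq r}4^{-(j-r)}\bigl(C(j/N)^\kappa\bigr)^{2r}\leq C'N^{-2\kappa r}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
If $np$ is odd, there is no invariant of degree $n$ and $\omega_n=0$. Otherwise let $m=np/2\leq N/2$. Let $Q=\sum_\alpha q_\alpha X^\alpha$ be an invariant polynomial, homogeneous of degree $n$, with $(Q\mid Q)=1$. We have to bound $(F_n\mid Q)$. By \eqref{eq:beta},
\begin{equation}\label{eq:FQ}
|(F_n\mid Q)|\leq C^n\sum_\alpha\sqrt{\alpha!}\,|q_\alpha|,
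\end{equation}
where the sum is restricted to the $\alpha$ whose nonzero components are all at least $r$.

{\em Expansion in trace invariants.} Write $Q(H)=\langle T,H^{\otimes n}\rangle$, with $T$ in the $n$-th symmetric power of $\mathcal S^{(p)}(N)$. Then $\|T\|_\F^2=1/n!$ and $T$ is invariant, so $T=\sum_\sigma\lambda_\sigma\delta_\sigma$. A labeling which uses $m$ distinct indices, twice each, is compatible with exactly one $\sigma$. The corresponding entry of $T$ is then $\lambda_\sigma$. Each $\sigma$ has $N(N-1)\cdots(N-m+1)\geq(N/2)^m$ such labelings, so $\sum_\sigma\lambda_\sigma^2\leq(2/N)^m/n!$.

Say that a labeling has {\em type} $\alpha$ if, for each class $a$, exactly $\alpha_a$ vertices carry a $p$-tuple of that class. Let $L(\sigma,\alpha)$ be the number of labelings of type $\alpha$ which are constant on the edges of $\sigma$. The coefficient of $X^\alpha$ in $\mathfrak m_\sigma$ lies between $0$ and $L(\sigma,\alpha)$. By the Cauchy--Schwarz inequality,
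\begin{equation}\label{eq:q}
q_\alpha^2\leq\frac{(2/N)^m}{n!}\Bigl(\sum_\sigma L(\sigma,\alpha)\Bigr)\max_\sigma L(\sigma,\alpha).
\end{equation}

{\em The sum.} In a labeling of type $\alpha$, the index $i$ is carried by $\sum_a\alpha_ac_i(a)$ halfedges. We may assume that this number is even, say $2d_i$, since otherwise $q_\alpha=0$. Put $w_i=d_i/m$, so that $\sum_iw_i=1$. There are at most $(p!)^nn!/\alpha!$ labelings of type $\alpha$. Each is compatible with $\prod_i(2d_i-1)!!\leq\prod_id_i^{d_i}$ matchings. Hence, with $0^0=1$,
\begin{equation}\label{eq:sum}
\sum_\sigma L(\sigma,\alpha)\leq(p!)^n\frac{n!}{\alpha!}\,m^m\prod_a\Bigl(\prod_iw_i^{c_i(a)}\Bigr)^{\alpha_a/2}.
\end{equation}

{\em The maximum.} Let $\pi_a=\prod_iw_i^{\lfloor c_i(a)/2\rfloor}$. Let $Y$ be the symmetric tensor whose entries of class $a$ equal $\sqrt{\pi_a\alpha_a/n}$. If $a$ contains a tuple beginning with $(j_1,j_1,\dots,j_l,j_l)$, then $\pi_a\leq w_{j_1}\cdots w_{j_l}$. By the Cauchy--Schwarz inequality in $j_1,\dots,j_l$, the partial trace of $Y$ over $l\geq0$ pairs of legs has squared Frobenius norm at most $\sum_a\Gamma_a\alpha_a/n\leq p!$.

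To compute $\mathfrak m_\sigma(Y)$, first take the partial traces given by the loops. Then add the vertices one at a time, contracting all the edges to the earlier ones. The Frobenius norm is submultiplicative under these contractions, so $\mathfrak m_\sigma(Y)\leq(p!)^{n/2}$. All the terms of $\mathfrak m_\sigma(Y)$ are nonnegative. Keeping those of type $\alpha$, we find
\begin{equation}\label{eq:max}
L(\sigma,\alpha)\leq(p!)^{n/2}\prod_{a:\,\alpha_a>0}\Bigl(\frac n{\pi_a\alpha_a}\Bigr)^{\alpha_a/2}.
\end{equation}

{\em Summation over the types.} Let $y_a=\prod_iw_i^{\lceil c_i(a)/2\rceil}$. It is at most the product of the $w_i$ over the distinct indices of $a$, so $\sum_ay_a\leq2^p$. Combining \eqref{eq:q}, \eqref{eq:sum} and \eqref{eq:max},
\[ \sqrt{\alpha!}\,|q_\alpha|\leq C^n\Bigl(\frac nN\Bigr)^{pn/4}\prod_{a:\,\alpha_a>0}\Bigl(\frac{ny_a}{\alpha_a}\Bigr)^{\alpha_a/4}. \]
We have $1+\sum_{k\geq4}(z/k)^{k/4}\leq e^{Cz}$ for all $z\geq0$. This follows from $z^{k/4}\leq z$ when $z\leq1$, and from $(z/k)^{k/4}\leq2^{-k}e^{4z}$ when $z\geq1$. The $y_a$ depend only on the sequence $(d_i)$. Since $r\geq4$, the types with a given sequence therefore contribute at most
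\[ C^n(n/N)^{pn/4}\prod_ae^{Cny_a}\leq C^n(n/N)^{pn/4} \]
to \eqref{eq:FQ}. Each type in \eqref{eq:FQ} involves at most $n/r$ classes, so at most $pn/r$ of the $d_i$ are nonzero. There are at most $C^n(N/n)^{pn/r}$ choices for their positions, and at most $2^m$ for their values. Multiplying these bounds proves the proposition.
\end{proof}

\section{Maxwell theorem for one orbit}

In this section $p\geq3$, and the laws are only assumed to be centered with variance one. Let $\hat\mu$ be the characteristic function of $\mu$. We measure the distance to the Gaussian law with the Fourier metric of Gabetta, Toscani and Wennberg \cite{gtw},
\[ J(\mu)=\sup_{\tau\neq0}\frac{|\hat\mu(\tau)-e^{-\tau^2/2}|}{\tau^2}. \]
The ratio tends to zero at $0$ and at infinity, so the supremum is attained at some $\tau_\mu\neq0$. With $W=W^\mu$, set
\[ \chi_\tau(H)=\frac1M\sum_ae^{{\rm i}\tau x_a(H)},\qquad \Phi_U(\tau)=\E\chi_\tau(U\cdot W)=\frac1M\sum_a\prod_b\hat\mu\bigl(R(U)_{ab}\tau\bigr). \]
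We need three lemmas, which are proved after the theorem.

\begin{Lemma}\label{lem:lln}
For each fixed $\tau$, we have $\sup_{U\in\mathrm O(N)}|\chi_\tau(U\cdot W)-\Phi_U(\tau)|\to0$ in probability.
\end{Lemma}

\begin{Lemma}\label{lem:contr}
There is $c=c(\mu)>0$ such that, for all $N$, $U$ and $\tau$,
\[ |\Phi_U(\tau)-e^{-\tau^2/2}|\leq J(\mu)\,\tau^2\Bigl(1-c\Bigl(1-\frac{\|R(U)\|_4^4}M\Bigr)\Bigr). \]
\end{Lemma}

\begin{Lemma}\label{lem:perm}
If $\|R(U_N)\|_4^4/M\to1$, then $N^{-1}\min_\Sigma\|U_N-\Sigma\|_\F^2\to0$.
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
(ii) By assumption and Lemma~\ref{lem:lln}, $\Phi_{U_N}(\tau_\mu)\to\hat\mu(\tau_\mu)$ in probability. Since $J(\mu)>0$, Lemma~\ref{lem:contr} forces $\|R(U_N)\|_4^4/M\to1$ in probability. Lemma~\ref{lem:perm} gives the conclusion.

(i) Say that $\nu$ is {\em accessible} from $\mu$ if, along some sequence of dimensions $N\to\infty$, there are deterministic $U_N$ with $\Phi_{U_N}\to\hat\nu$ pointwise. Suppose that it is not. The functions $\Phi_U$ are $1$-Lipschitz, so a diagonal argument gives a finite set $I\subset\mathbb Q$ and $\delta>0$ such that $\max_{\tau\in I}|\Phi_U(\tau)-\hat\nu(\tau)|\geq2\delta$ for all large $N$ and all $U$. The invariant set
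\[ E_N=\Bigl\{H:\ \min_U\max_{\tau\in I}|\chi_\tau(U\cdot H)-\hat\nu(\tau)|>\delta\Bigr\} \]
has the required properties, by Lemma~\ref{lem:lln} for $W^\mu$ and the law of large numbers for $W^\nu$. If $\mu$ is not accessible from $\nu$, exchange their roles and take the complement.

It remains to show that mutually accessible laws satisfy $\nu\in\{\mu,\check\mu\}$. By Lemma~\ref{lem:contr}, $J(\mu)=J(\nu)$. If this number is zero, both laws are Gaussian. Otherwise the same lemma at $\tau_\nu$ gives $\|R(U_N)\|_4^4/M\to1$. A unit vector $u$ is within distance $(2-2\|u\|_4^4)^{1/2}$ of a signed basis vector. Applying this to the rows of $R(U_N)$ and passing to a subsequence, we get $\nu=\lambda\mu+(1-\lambda)\check\mu$ for some $\lambda\in[0,1]$. Hence $\operatorname{Re}\hat\nu=\operatorname{Re}\hat\mu$ and $\operatorname{Im}\hat\nu=(2\lambda-1)\operatorname{Im}\hat\mu$. Exchanging the roles gives $|\operatorname{Im}\hat\mu|\leq|\operatorname{Im}\hat\nu|$. So either $\mu$ is symmetric or $\lambda\in\{0,1\}$, and in both cases $\nu\in\{\mu,\check\mu\}$.
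\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
The function $\chi_\tau$ is $|\tau|M^{-1/2}$-Lipschitz. Setting to zero the coordinates of modulus larger than $L$ thus changes the expected supremum by at most $2|\tau|(\E\xi^2\mathbf 1_{|\xi|>L})^{1/2}$. So it is enough to treat independent coordinates with values in $[-L,L]$.

On the cube $[-L,L]^M$, the functions
\[ \frac{\tau^2}{2M}\|H\|_\F^2\qquad\text{and}\qquad \operatorname{Re}\chi_\tau(U\cdot H)+\frac{\tau^2}{2M}\|H\|_\F^2 \]
are convex and $O(M^{-1/2})$-Lipschitz, and the same holds with the imaginary part. By Talagrand's concentration inequality for convex Lipschitz functions \cite[Chapter 7]{blm}, for every $\delta>0$,
\[ \P\bigl(|\chi_\tau(U\cdot W)-\Phi_U(\tau)|>\delta\bigr)\leq Ce^{-cM}, \]
with $c,C$ depending only on $\tau,L,\delta$. The group $\mathrm O(N)$ has a $\delta$-net in operator norm of cardinality at most $(1+2/\delta)^{N^2}$, and $N^2=o(M)$ because $p\geq3$. A union bound controls the whole net. Since $\|R(U)-R(U')\|\leq p\|U-U'\|$, passing from the net to the group costs at most $2p|\tau|L\delta$.
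\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
We may assume $J(\mu)>0$. Choose $\tau_0>0$ such that the ratio defining $J(\mu)$ is at most $J(\mu)/2$ for $|\tau|\leq\tau_0$. Let $u$ be a row of $R(U)$. Order the classes and put $s_b=\sum_{b'<b}u_{b'}^2$. Replacing the factors one at a time,
\[ \Bigl|\prod_b\hat\mu(u_b\tau)-e^{-\tau^2/2}\Bigr|\leq\sum_b\bigl|\hat\mu(u_b\tau)-e^{-u_b^2\tau^2/2}\bigr|\,e^{-s_b\tau^2/2}. \]
For $|\tau|\leq\tau_0$, this is at most $J(\mu)\tau^2/2$. For $|\tau|\geq\tau_0$, we have $e^{-s_b\tau^2/2}\leq1-2cs_b$ with $c=(1-e^{-\tau_0^2/2})/2$, and $2\sum_bu_b^2s_b=1-\|u\|_4^4$. In both cases the sum is at most $J(\mu)\tau^2(1-c(1-\|u\|_4^4))$. Now average over the rows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
The rows and columns of $R=R(U_N)$ are unit vectors, and only $o(M)$ classes have a repeated index. So for all but $o(M)$ sets $a$ of $p$ distinct indices, there is such a set $b$ with $|R_{ab}|\geq1-o(1)$. This entry is the permanent of a $p\times p$ submatrix of $U_N$.

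If $V$ is a real $p\times p$ matrix with $\|V\|\leq1$ and $\zeta$ is uniform on $\{\pm1\}^p$, then
\[ |\perm V|=\Bigl|\E\prod_i\zeta_i(V\zeta)_i\Bigr|\leq\E\bigl(|V\zeta|^2/p\bigr)^{p/2}\leq1. \]
Equality throughout forces $|(V\zeta)_i|=1$ for all $i$ and $\zeta$, and then $V$ is a signed permutation matrix. By compactness, $V$ is close to such a matrix whenever $|\perm V|$ is close to one. Hence all but $o(N)$ columns of $U_N$ contain an entry of modulus $1-o(1)$. These entries lie in distinct rows. Completing their positions and signs to a signed permutation matrix $\Sigma$, we get $\|U_N-\Sigma\|_\F^2=o(N)$.
\end{proof}

\end{document}
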